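# Logarithm-Free Minimax Regret for Reinforcement Learning using Monotone Value Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning in episodic Markov Decision Processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and step-dependent transitions. The regret over $K$ episodes is known to be $\sqrt{H^3SAK}$ up to logarithmic factors, and these factors were recently removed for sufficiently large $K$. We remove them on almost the whole range in which learning is possible. Our algorithm has expected regret
$$O\big(\sqrt{H^3SAK}+SAH^2\Psi\big),\qquad \Psi=\min\{\log^2(2SAH),\ \sqrt H\log^2(2H)\}.$$
This is minimax optimal up to an absolute constant once $K\ge SAH\Psi^2$, whereas regret is still linear at $K=SAH$. It follows that $O(SAH^3\epsilon^{-2}\log(1/\delta))$ episodes suffice in expectation to find an $\epsilon$-optimal policy, for all $S,A,H$ and all $\epsilon\in(0,1]$. This matches the known lower bound. The main new step shows that a decreasing sequence of value functions can overfit reused samples only slightly, however adaptively it is chosen.

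## 1 Introduction

For multi-armed bandits, the worst-case cost of learning is known up to constants. MOSS removes the logarithm from the regret [1], and median elimination removes the logarithm of the number of arms from the sample complexity [5]. Our aim is to prove the corresponding statements for reinforcement learning (RL).

For $K\ge SAH$, every learner can be forced to suffer regret $\Omega(\sqrt{H^3SAK})$ [4]. Two results represent the state of the art. Zhang, Chen, Lee and Du [14] attain this rate for every $K$, but lose logarithmic factors. Zamir, Boone, Zurek and Chen [13] lose only a constant, but need $K$ to be sufficiently large.

The difficulty in obtaining both properties is sample reuse. An optimistic learner applies old transition samples to new value functions, which themselves depend on those samples. The known treatments of this dependence use union bounds whose cost per state-action pair grows with $S$. That cost is unaffordable when the number of samples per pair does not grow with $S$.

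Our approach has two parts.

1. We do not require optimism everywhere. Each state-action pair may underestimate its value by an amount whose *expectation* is controlled by its own variance.
2. We make the value estimates decrease over time, so that their level sets are nested. On the graph joining each batch of samples to the successor states it contains, nested sets induce an acyclic orientation. The number of such orientations is controlled by the degrees of the graph, so the cost per pair no longer depends on the number of states.

**Table 1.** Regret bounds for step-dependent transitions. $\tilde O$ hides logarithmic factors.

| Algorithm | Regret | Range in which this rate is attained |
|---|---|---|
| UCBVI [3] | $\tilde O(\sqrt{H^3SAK})$ | $K\ge S^3AH^3$ |
| UCB Momentum Q-learning [10] | $\tilde O(\sqrt{H^3SAK})$ | $K\ge SAH^5$ |
| MVP [14] | $\tilde O(\sqrt{H^3SAK})$ | all $K$ |
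| UCBVI with a MOSS-style bonus [13] | $O(\sqrt{H^3SAK})$ | sufficiently large $K$ |
| **MEVI (this work)** | $O(\sqrt{H^3SAK})$ | $K\ge SAH\Psi^2$ |

### 1.1 Our Contributions

We introduce Monotone Entropic Value Iteration (MEVI), a polynomial-time algorithm, and prove the following.

1. **The minimax regret is $\Theta(\sqrt{H^3SAK})$ for all $K\ge SAH\Psi^2$** (Theorem 16 and Proposition 18). The threshold is within a polylogarithmic factor of $SAH$. It is also at most $SAH^2\log^4(2H)$, which is exactly linear in $SA$.
2. **We close the logarithmic gap for best-policy identification** for every $\epsilon\le\max\{1,H/\Psi\}$ (Corollary 17).

We do not determine the regret up to a constant in the remaining window $SAH<K<SAH\Psi^2$. There our upper and lower bounds differ by a factor of at most $O(\sqrt\Psi)$.

## 2 Related Works

Azar, Osband and Munos [3] first obtained the optimal leading term up to logarithms. Later work reduced the number of episodes needed before this term dominates [10, 15], and [14] removed the requirement. For best-policy identification, Domingues et al. [4] proved a lower bound of order $SAH^3\epsilon^{-2}\log(1/\delta)$, and the upper bounds of [9, 14] carry additional logarithms. Constant-factor results are known for discounted and average-reward MDPs with an oblivious generative model [16], where no exploration is needed.

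The closest works are [13] and [14].

- Zamir et al. [13] use a bonus whose logarithmic term adapts to counts and variances, and they bound the cost of failed optimism without a union bound. Section 4 and Lemma 11 follow the same principle with a different estimator.
- From [14] we take batches of doubling size and the union bound over their completion times (Lemma 12).

Other ingredients also have precedents. Decreasing estimates appear in Delayed Q-learning [12], monotone optimistic backups in [15], and optimism through exponential utility in [11]. The bound on acyclic orientations is classical [8], and Lemma 14 uses offset symmetrization [7]. To our knowledge, their use to control sample reuse in RL (Lemmas 13–15) is new.

## 3 Problem Formalization and Preliminaries

### 3.1 Notation

Each episode starts in a fixed state $s_1$ and lasts $H$ steps. A random initial state can be modelled by adding one step. A *triple* $i=(h,s,a)$ belongs to *layer* $h$, and there are $N=SAH$ triples. Visiting $i$ produces a reward and a next state $(R,X)\in[0,1]\times\mathcal S$, drawn from an unknown law $P_i$.

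We write $P_if$ and $\mathrm{Var}_i(f)$ for the mean and variance under $P_i$. For $v:\mathcal S\to\mathbb R$, let $g_v=R+v(X)$. If $v=(v_h)$ is a sequence and $i$ lies in layer $h$, then expressions such as $P_ig_v$ and $\mathrm{Var}_i(v)$ refer to $v_{h+1}$.

A policy $\pi$ has value function $V^\pi$ and visits $i$ with probability $d^\pi(i)$. The optimal values are $V^*,Q^*$, and $\pi^*$ is a deterministic optimal policy. We write $z_+=\max\{z,0\}$. The symbol $\log$ has base 2, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Problem Formalization

**Definition 1 (Regret).** A learner that knows $S,A,H,K$ and plays $\pi_1,\dots,\pi_K$ has regret
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

**Definition 2 (Sample complexity).** A learner is $(\epsilon,\delta)$-PAC if, on every MDP, it stops and returns a policy $\pi$ that satisfies $V_1^\pi(s_1)\ge V^*_1(s_1)-\epsilon$ with probability at least $1-\delta$. Its sample complexity is the expected number of episodes it uses.

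**Problem 3.** Determine the optimal worst-case regret and sample complexity up to absolute constants.

### 3.3 Setting Formalization

If $K<N$, every learner has regret at most $HK\le\sqrt{H^3SAK}$. We therefore assume $K\ge N$ and set
$$\theta=\frac1{1000H},\quad J=\Big\lceil\tfrac12\log\frac KN\Big\rceil,\quad \lambda=2^{-J}\theta,\quad L=\log\Big(1+\frac K{SA}\Big).$$
For $0\le j\le J$, let $\lambda_j=2^j\lambda\le\theta$ and $\beta_j=24(j+1)$. Then $L\ge\log(1+H)\ge1$, $J\le L+1$, and
$$\lambda H^2K+N/\lambda\le C\sqrt{H^3SAK}.\tag{1}$$

We give each triple $i$ an infinite *stack* of independent samples from $P_i$, independently across triples. The $m$-th visit to $i$ reveals its $m$-th sample. This does not change the law of the interaction.

Each stack is cut into consecutive *batches* $c=(i,b)$ of sizes $n_c=2^b$, for $b=0,1,\dots$. The empirical law of batch $c$ is $\hat P_c$. A batch is *complete* once all its samples have been revealed.

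Call a set $I$ of batches in one layer *admissible* if it consists of an initial segment of the batches of each triple and $\sum_{c\in I}n_c\le K$. The complete batches of a layer always form an admissible set. If the segments have lengths $m_i$, then $\sum_i(2^{m_i}-1)\le K$, so Jensen's inequality gives
$$|I|\le SAL.\tag{2}$$
Counting the vectors $(m_i)$ shows that each layer has at most $2^{SA+SAL}$ admissible sets.

## 4 Local Estimation of Value Functions

In this section we define the estimates and bound how far they can fall below the optimal value.

**Definition 4 (Entropic estimates).** For a batch $c$, let
$$U_c(v)=\min_{0\le j\le J}U_{c,j}(v),\qquad U_{c,j}(v)=\frac1{\lambda_j}\ln \hat P_c\,e^{\lambda_jg_v}+\frac{\beta_j}{\lambda_jn_c}.$$
For a collection $B$ of batches, set $V^B_{H+1}=0$ and, for $i=(h,s,a)$,
$$Q^B(i)=\min\Big\{H-h+1,\ \inf_{c=(i,b)\in B}U_c(V^B_{h+1})\Big\},\qquad V^B_h(s)=\max_aQ^B(h,s,a).$$
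Let $Q^k,V^k$ correspond to the batches complete before episode $k$. The MEVI policy $\pi_k$ is greedy for $Q^k$. Let $W$ be $V^B$ for the collection of *all* batches, revealed or not.

**Lemma 5.** We have $H-h+1\ge V^1_h\ge V^2_h\ge\dots\ge W_h\ge0$ pointwise. For fixed $B$, the function $V_{h+1}^B$ depends only on the stacks in layers after $h$.

*Proof.* Each $U_c$ is nondecreasing in $v$ and is nonnegative when $v\ge0$. Enlarging $B$ can only lower the infimum. Both claims follow by backward induction. ∎

The next lemma is a form of the law of total variance.

**Lemma 6.** Suppose $0\le v_h\le H-h+1$ for $h\le H+1$. Suppose also that $z\ge0$ and $v_h(s)\ge P_ig_v-z(i)$ for every $i=(h,s,a)$. Then every policy $\pi$ satisfies
$$\sum_id^\pi(i)\mathrm{Var}_i(g_v)\le2H^2+2H\sum_id^\pi(i)z(i).$$

*Proof.* Along a trajectory of $\pi$, put $m_h=P_{i_h}g_v$. Since $g_v^2\le v_{h+1}(X)^2+2HR$, shifting the index bounds the left side by
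$$2HV_1^\pi(s_1)+\mathbb E\sum_h\big(v_h(s_h)^2-m_h^2\big).$$
Each summand is at most $2H(v_h(s_h)-m_h)_+\le 2H(v_h(s_h)-m_h+z(i_h))$. Finally,
$$\mathbb E\sum_h(v_h(s_h)-m_h)=v_1(s_1)-V_1^\pi(s_1)\le H-V_1^\pi(s_1).\qquad∎$$

We now bound the expected underestimation at one triple, over all its batches and all scales.

**Lemma 7.** Fix a triple $i$ and a function $v$ with $0\le g_v\le H$. Then
$$\mathbb E\Big(P_ig_v-\inf_bU_{(i,b)}(v)\Big)_+\le140\,\lambda\,\mathrm{Var}_i(g_v).$$

*Proof.* Let $\sigma^2=\mathrm{Var}_i(g_v)$. The case $\sigma=0$ is trivial. Fix $j$ and a batch $c$ of size $n$, and put
$$y=\lambda_j(g_v-P_ig_v),\qquad x=\lambda_j^2\sigma^2n.$$
Note that $|y|\le1/8$. For $u\ge0$, we bound the probability of $E_u=\{U_{c,j}(v)<P_ig_v-u\}$ in two ways.

First, let $\zeta=e^y-1$. Then $\mathbb E\zeta\ge\mathbb Ey^2/3$ and $\zeta^2\le2y^2$, so
$$\mathbb Ee^{-\zeta/6}\le1-\mathbb E\zeta/6+\mathbb E\zeta^2/36\le1.$$
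On $E_u$ we have $\hat P_ce^y<e^{-w}$, where $w=\lambda_ju+\beta_j/n$. This forces $w\le1/8$, and hence $\hat P_c\zeta<-w/2$. Markov's inequality gives $\mathbb P(E_u)\le e^{-nw/12}$.

Second, by Jensen's inequality, $E_u$ implies $-n\hat P_cy>\beta_j$. If $x\le1$, Bennett's inequality gives $\mathbb P(E_u)\le(ex/\beta_j)^{\beta_j}\le x^4$.

Take the geometric mean of $e^{-nw/12}$ and $\min\{1,x^4\}$, and integrate over $u$:
$$\mathbb E\big(P_ig_v-U_{c,j}(v)\big)_+\le\min\{1,x^2\}\frac{24e^{-(j+1)}}{\lambda_jn}=24e^{-(j+1)}\lambda_j\sigma^2\min\{x,1/x\}.$$
Since $x$ doubles from one batch to the next, the last factor sums to at most 4 over the batches. Also $\sum_j2^je^{-(j+1)}\le1/(e-2)$, and $96/(e-2)<140$. ∎

**Lemma 8.** $\mathbb E\big(V_1^*(s_1)-W_1(s_1)\big)_+\le400\lambda H^2$.

*Proof.* For $i=(h,s,a)$, let
$$z(i)=\Big(P_ig_W-\inf_bU_{(i,b)}(W_{h+1})\Big)_+,\qquad D=\sum_id^{\pi^*}(i)z(i).$$
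Since $P_ig_W\le H-h+1$, we have $W_h(s)\ge P_ig_W-z(i)$. Iterating this along $\pi^*$ gives $V_1^*(s_1)-W_1(s_1)\le D$.

By Lemma 5, $W_{h+1}$ is independent of the stack of $i$, and the weights $d^{\pi^*}(i)$ are deterministic. Apply Lemma 7 conditionally on $W_{h+1}$, and then Lemma 6:
$$\mathbb ED\le140\lambda(2H^2+2H\,\mathbb ED)\le280\lambda H^2+0.28\,\mathbb ED.$$
As $0\le D\le H^2$, rearranging proves the claim. ∎

## 5 Sharper Bound on Regret

It remains to control overestimation. Let $i=(h,s,a)$ be the triple visited at step $h$ of episode $k$. Define
$$\Delta^k=V^k-V^*,\qquad e^k_h=Q^k(i)-P_ig_{V^k},$$
$$\mathcal E=\mathbb E\sum_{k,h}(e_h^k)_+,\qquad \mathcal U=\mathbb E\sum_k\big(-\Delta_1^k(s_1)\big)_+.$$
In sums over $(k,h)$, the symbol $i$ always denotes the visited triple. Lemmas 5 and 8 give
$$\mathcal U\le400\lambda H^2K.\tag{3}$$

**Lemma 9.** We have $\mathrm{Reg}(K)\le\mathcal E+\mathcal U$ and
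$$\mathcal V:=\mathbb E\sum_{k,h}\big(\mathrm{Var}_i(\Delta^k)+P_i|\Delta^k|\big)\le6H\mathcal E+3H\mathcal U.$$

*Proof.* Condition on the history before episode $k$. Write $\Delta_h$ for $\Delta^k_h(s_h)$, and put $x=\mathbb E\sum_h(e^k_h)_+$ and $u=(-\Delta_1)_+$. Since $\pi_k$ is greedy,
$$\Delta_h=e^k_h-\mathrm{gap}_h+P_i\Delta^k,\qquad \mathrm{gap}_h=V_h^*(s_h)-Q^*(i)\ge0.\tag{4}$$
The regret of the episode is $\mathbb E\sum_h\mathrm{gap}_h=\mathbb E\sum_he^k_h-\Delta_1\le x+u$.

Next, $\Delta^k+H$ takes values in $[0,2H]$. Telescoping its square and using (4),
$$\mathbb E\sum_h\mathrm{Var}_i(\Delta^k)=H^2-(\Delta_1+H)^2+\mathbb E\sum_h\big[(\Delta_h+H)^2-(P_i\Delta^k+H)^2\big]\le2Hu+4Hx.$$

Equation (4) also gives
$$\mathbb E(\Delta_h)_+\le\mathbb E\sum_{t\ge h}(e^k_t)_+,\qquad \mathbb E\Delta_h\ge-u-\mathbb E\sum_{t<h}(e^k_t)_+.$$
Since $|z|=2z_+-z$, we get $\mathbb E|\Delta_h|\le2x+u$. Now sum over $h$ and $k$. ∎

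We split each $e_h^k$ into a part involving only $V^*$ and a remainder involving $\Delta^k$. First visits to triples contribute at most $NH$ to $\mathcal E$. Every other visit *uses* the most recently completed batch $c$ of its triple, and a batch $c$ is used at most $2n_c$ times. We write $\sum'$ for the sum over these visits, with $c$ denoting the batch used.

For $c=(i,b)$, let $Y^*=g_{V^*}-Q^*(i)$ and $\bar\sigma_i^2=\mathrm{Var}_i(g_{V^*})+H$. Let $j=j(c)$ be the least $j\le J$ with $\lambda_j^2\bar\sigma_i^2n_c\ge1$, or $J$ if there is none. Define
$$M_c=\hat P_c\big(Y^*+2\lambda_j(Y^*)^2\big)+\frac{\beta_j}{\lambda_jn_c},\qquad \Phi_c(f)=\hat P_c\big(f-P_if+2\theta(f-P_if)^2\big).$$

Put $Y=g_{V^k}-P_ig_{V^k}=Y^*+(\Delta^k(X)-P_i\Delta^k)$. Since $|\lambda_jY|\le1$, we have $\lambda_j^{-1}\ln\hat P_ce^{\lambda_jY}\le\hat P_c(Y+\lambda_jY^2)$. Together with $Q^k(i)\le U_{c,j}(V^k_{h+1})$, this yields
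$$e_h^k\le M_c+\Phi_c(\Delta^k).\tag{5}$$

**Lemma 10.** If $\mathbb EY=0$ and $|\eta Y|\le1/8$, then $\mathbb Ee^{\eta Y+2\eta^2Y^2}\le e^{4\eta^2\mathbb EY^2}$.

*Proof.* The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the integrand by $1+\eta Y+4\eta^2Y^2$. ∎

**Lemma 11.** $\mathbb E\sum'(M_c)_+\le C\big(\lambda H^2K+N/\lambda+NHL^2\big)$.

*Proof.* With $j=j(c)$, put $x_c=\lambda_j^2\bar\sigma_i^2n_c$ and
$$G_c=\Big(n_c\hat P_c\big(Y^*+2\lambda_j(Y^*)^2\big)-5\lambda_j\bar\sigma_i^2n_c\Big)_+.$$
By the definition of $M_c$, Lemma 10 and the inequality $z_+\le e^z$,
$$n_c(M_c)_+\le\frac{\beta_j+5x_c}{\lambda_j}+G_c,\qquad\mathbb EG_c\le\frac{e^{-x_c}}{\lambda_j}.$$
The batches of a triple fall into three deterministic classes.

*Class 1: $j=0$ and $x_c\ge1$.* Here $(M_c)_+\le29\lambda\bar\sigma_i^2+G_c/n_c$. Lemma 6 with $v=V^*$ and $z=0$ gives $\mathbb E\sum_{k,h}\bar\sigma_i^2\le3H^2K$. So the first terms contribute at most $87\lambda H^2K$ in total. The second terms contribute at most $(2/\lambda)\sum_{l\ge0}e^{-2^l}\le2/\lambda$ per triple.

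*Class 2: $j\ge1$ and $x_c\ge1$.* Minimality of $j$ gives $x_c<4$, so each $j$ occurs for at most two batches. These contribute at most $\sum_j4(\beta_j+21)/\lambda_j\le C/\lambda$ per triple.

*Class 3: $x_c<1$.* Here $j=J$ and $n_c<1/(\theta^2H)=10^6H$. There are at most $CL$ such batches per triple, and each contributes at most $2(\beta_J+6)/\theta\le CHL$. ∎

We bound the remainder in two ways, which give the two terms in $\Psi$. For $c=(i,b)$, let
$$F_c(f)=n_c\big(\Phi_c(f)-6\theta\,\mathrm{Var}_i(f)\big).$$
The first bound adapts the profile argument of [14].

**Lemma 12.** With the sum taken over all batches completed during the run,
$$\mathbb E\sum_c\max_{k\le K}F_c(\Delta^k)_+\le\frac{3NL\ln(K+1)}\theta.$$

*Proof.* The *schedule* of a run is the set of pairs $(i,k)$ such that a batch of $i$ is completed in episode $k$. By (2), it has at most $NL$ elements. Hence there are at most $(NK+1)^{NL}\le(K+1)^{2NL}$ schedules.

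A fixed schedule $\tau$ specifies which batches are complete before each episode. Through Definition 4 it defines functions $\Delta^{k,\tau}$ of the stacks. Let $Z_\tau$ be the sum in the statement, formed with these functions and the batches of $\tau$.

Condition on the layers after $h$. This fixes every $\Delta^{k,\tau}_{h+1}$, as well as the terms of $Z_\tau$ from later layers. The batches of layer $h$ remain independent. By Lemma 10, each satisfies
$$\mathbb E\exp\big(\theta\max_kF_c(\Delta^{k,\tau})_+\big)\le1+\sum_k\mathbb Ee^{\theta F_c(\Delta^{k,\tau})}\le K+1.$$
Integrating out layers $1,2,\dots,H$ in that order gives $\mathbb Ee^{\theta Z_\tau}\le(K+1)^{NL}$. The claim follows from $\theta\,\mathbb E\max_\tau Z_\tau\le\ln\sum_\tau\mathbb Ee^{\theta Z_\tau}$. ∎

The factor $\ln(K+1)$ pays for the global time of every update, and it grows with $S$. The second bound avoids it by recording only how each batch sees its own sampled successors.

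**Lemma 13.** Let $I$ be admissible, and fix a bipartite graph between $I$ and $\mathcal S$ with at most $2K$ edges. Consider all families $(D_c)_{c\in I}$ of subsets of $\mathcal S$ that are totally ordered by inclusion. They produce at most $2^{4SAL^2}$ distinct patterns $\big(\mathbf 1\{s\in D_c\}\big)_{\{c,s\}\text{ an edge}}$.

*Proof.* Orient an edge from $c$ to $s$ if $s\in D_c$, and from $s$ to $c$ otherwise. A path $c\to s\to c'$ forces $D_{c'}\subsetneq D_c$, so the orientation is acyclic.

An acyclic orientation is determined by its out-degrees. Indeed, suppose a different orientation has the same out-degrees. The edges on which the two differ then have equal in-degree and out-degree at every vertex, so they contain a directed cycle.

By (2), the graph has $m\le2SAL$ vertices. By the AM–GM inequality, the number of patterns is at most
$$\prod_w(1+\deg w)\le\Big(1+\frac{4K}m\Big)^m\le\Big(1+\frac{2K}{SAL}\Big)^{2SAL}\le2^{4SAL^2}.\qquad∎$$

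We apply this to functions with values in the grid
$$\mathcal G=\{\pm l^2:\ l=0,1,\dots,\lceil\sqrt H\rceil\}\subset[-4H,4H].$$
A *chain* is a family of functions $\mathcal S\to\mathcal G$ that is totally ordered pointwise.

**Lemma 14.** Let $\Gamma_h$ be the maximum of $\sum_{c\in I}F_c(f_c)_+$ over admissible sets $I$ in layer $h$ and chains $(f_c)_{c\in I}$. Then
$$\mathbb E\Gamma_h\le\frac{14\sqrt H\,SAL^2}\theta.$$

*Proof.* Fix $I$, and let $T_I$ be the maximum over chains. Equivalently, $T_I$ is the maximum of $\sum_{c\in I'}F_c(f_c)$ over chains and subsets $I'\subseteq I$.

*Symmetrization.* Pair each sampled state $X$ in each batch of $I$ with an independent copy $X'$. For a function $f$, put
$$\mu=P_if,\qquad y=f(X)-\mu,\qquad y'=f(X')-\mu,\qquad d=f(X)-f(X').$$
Then $F_c(f)$ is the expectation, over the copies, of the sum over the batch of
$$y-y'+2\theta y^2-6\theta y'^2=d\big(1+4\theta(y+y')\big)-2\theta(y^2+y'^2).$$
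This expression is at most
$$ad-\theta d^2,\qquad\text{where } a=1+4\theta\big(f(X)+f(X')-2\mu\big).\tag{6}$$
The sum of (6) over a batch is affine in $\mu$. It is therefore at most its value at one of the endpoints $\mu=\pm4H$.

Let $\tilde T_I$ be the maximum of the sum of (6) over all samples in $I'$, taken over chains, subsets $I'$ and choices $\mu_c\in\{\pm4H\}$. Jensen's inequality gives $\mathbb Ee^{\theta T_I}\le\mathbb Ee^{\theta\tilde T_I}$.

Condition on the unordered pairs $\{X,X'\}$. The orders within the pairs are independent and uniform. Swapping a pair changes the sign of $d$ and leaves $a$ unchanged. Since $|a|\le1+64\theta H<\sqrt2$, the average of $e^{\theta(ad-\theta d^2)}$ over the two orders is at most $e^{\theta^2d^2(a^2/2-1)}\le1$. Thus the conditional expectation of $e^{\theta\tilde T_I}$ is at most the number of distinct candidates in the maximum.

*Counting.* Join each batch to the states appearing in its pairs. This graph is fixed by the conditioning and has at most $2K$ edges. A chain enters $\tilde T_I$ only through its values $f_c(s)$ on the edges.

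These values are determined by the patterns of the sets $\{f_c\ge u\}$ for at most $4\sqrt H$ thresholds $u$. For each $u$ the sets are nested, so Lemma 13 applies. Including the choices of $I'$ and $(\mu_c)$,
$$\mathbb Ee^{\theta T_I}\le2^{2SAL+16\sqrt H\,SAL^2}.$$
Summing over the admissible sets gives $\mathbb Ee^{\theta\Gamma_h}\le2^{20\sqrt H\,SAL^2}$. Jensen's inequality and $20\ln2<14$ finish the proof. ∎

The grid is chosen so that rounding to it adds only as much variance as Lemma 9 can absorb.

**Lemma 15.** Let $\Lambda=\min\{L\log(K+1),\sqrt HL^2\}$. Then
$$\mathbb E\sum{}'\,\Phi_c(\Delta^k)_+\le6\theta\mathcal V+28N\Lambda/\theta.$$

*Proof.* For every $f$,
$$\Phi_c(f)_+\le6\theta\,\mathrm{Var}_i(f)+F_c(f)_+/n_c.\tag{7}$$
Each batch is used at most $2n_c$ times, so Lemma 12 gives the claim with the first term of $\Lambda$.

For the second term, fix $\omega\in(0,1)$ and define a rounding map $\rho_\omega$ that fixes the grid points. If $z$ lies between consecutive grid points $p<p'$, let $\rho_\omega(z)=p'$ when $z-p>\omega(p'-p)$, and $\rho_\omega(z)=p$ otherwise. This map is nondecreasing.

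For uniform $\omega$, the variable $\rho_\omega(z)$ has mean $z$ and variance $(z-p)(p'-z)$. This variance is at most $|z|$, by symmetry and the identity
$$(z-l^2)\big((l+1)^2-z\big)=z-\big(z-l(l+1)\big)^2.$$
Writing $\Delta^{k,\omega}=\rho_\omega\circ\Delta^k$, we obtain
$$\int_0^1\mathrm{Var}_i(\Delta^{k,\omega})\,d\omega\le\int_0^1P_i\big(\Delta^{k,\omega}-P_i\Delta^k\big)^2d\omega\le\mathrm{Var}_i(\Delta^k)+P_i|\Delta^k|.$$
The map $f\mapsto\Phi_c(f)_+$ is convex. Jensen's inequality and (7) therefore give
$$\Phi_c(\Delta^k)_+\le6\theta\big(\mathrm{Var}_i(\Delta^k)+P_i|\Delta^k|\big)+\frac1{n_c}\int_0^1F_c(\Delta^{k,\omega})_+\,d\omega.$$

By Lemma 5, the functions $(\Delta_{h+1}^{k,\omega})_{k\le K}$ form a chain for every $\omega$. Choosing the maximizing $k$ for each complete batch shows that the last terms sum to at most $2\Gamma_h$ over the visits in layer $h$. Apply Lemma 14 and sum over the layers. ∎

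**Theorem 16 (Main Result).** There is an absolute constant $C$ such that, for all $S,A,H,K$ and every MDP, MEVI satisfies
$$\mathrm{Reg}(K)\le C\big(\sqrt{H^3SAK}+SAH^2\Psi\big),\qquad\Psi=\min\{\log^2(2SAH),\sqrt H\log^2(2H)\}.$$
In particular, the regret is $O(\sqrt{H^3SAK})$ for $K\ge SAH\Psi^2$, and $O(\sqrt{\Psi H^3SAK})$ for every $K$.

*Proof.* Combine (5) with Lemmas 11 and 15, and note that $1\le L^2\le\Lambda$:
$$\mathcal E\le C\big(\lambda H^2K+N/\lambda+NH\Lambda\big)+6\theta\mathcal V.$$
By Lemma 9, $6\theta\mathcal V\le0.036\,\mathcal E+0.018\,\mathcal U$. Since $\mathcal E$ is finite, we may rearrange. Using (1), (3) and Lemma 9 again,
$$\mathrm{Reg}(K)\le C\big(\sqrt{H^3SAK}+NH\Lambda\big).$$

Let $\kappa=K/N\ge1$. We have
$$L\le\log(K+1)\le\log(2SAH)+\log\kappa,\qquad L\le2\log(2H)+\log\max\{1,\kappa/H\}.$$
Since $\log^2t\le C\sqrt t$ for $t\ge1$, these give $\Lambda\le C(\Psi+\sqrt\kappa)$. As $NH\sqrt\kappa=\sqrt{H^3SAK}$, the main bound follows.

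The last claim follows from $\mathrm{Reg}(K)\le HK$ and $\min\{HK,SAH^2\Psi\}\le\sqrt{\Psi H^3SAK}$. ∎

## 6 The MEVI Algorithm

**Algorithm 1: Monotone Entropic Value Iteration**

*Input:* $S,A,H,K$. Set the parameters as in Section 3.3, taking $J=0$ if $K<N$. Let $B=\emptyset$ and compute $Q^B$.

For each episode:

1. Act greedily with respect to $Q^B$.
2. Append each observed $(R,X)$ to the open batch of its triple.
3. Move every full batch into $B$, and open a batch of twice its size.
4. If $B$ has changed, recompute $Q^B$ by Definition 4.

### 6.1 The Update Condition

Values change only when a batch is completed, which happens at most $NL$ times by (2). For $K\ge N$, each recomputation is one backward pass over at most $KH$ stored samples at $J+1$ scales. The algorithm therefore uses $O(KH)$ memory and $O(SAH^2KL^2)$ arithmetic operations.

### 6.2 The Stopping Condition

To return a single policy with high confidence, we first estimate the optimal value and then test candidates against the estimate. A similar two-stage scheme is used for infinite-armed bandits in [6].

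**Corollary 17.** For $\epsilon\in(0,H]$ and $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-PAC learner with sample complexity
$$O\Big(\Big(\frac{SAH^3}{\epsilon^2}+\frac{SAH^2\Psi}{\epsilon}\Big)\log\frac1\delta\Big).$$
This is $O(SAH^3\epsilon^{-2}\log(1/\delta))$ whenever $\epsilon\le\max\{1,H/\Psi\}$.

*Proof.* Choose $K=O(SAH^3/\epsilon^2+SAH^2\Psi/\epsilon)$ so that $\mathrm{Reg}(K)\le K\epsilon/64$. A *candidate* is the policy of a uniformly random episode in a fresh run of MEVI. By Markov's inequality, it is $\epsilon/8$-optimal with probability at least $7/8$.

*Stage 1.* Draw a candidate and average its return over $\lceil128H^2/\epsilon^2\rceil$ episodes. By Hoeffding's inequality, the result is within $\epsilon/4$ of $V_1^*(s_1)$ with probability at least $3/4$. The median $\hat v$ of $O(\log(1/\delta))$ independent repetitions has this accuracy with probability at least $1-\delta/3$.

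*Stage 2.* Draw up to $r=\lceil\log(3/\delta)\rceil$ further candidates. Estimate the value of each to within $\epsilon/8$, with failure probability $\delta/(3r)$. Return the first whose estimate is at least $\hat v-\epsilon/2$, or an arbitrary policy if there is none.

Suppose $\hat v$ is accurate. Each candidate is then accepted with probability at least $1/2$, and an accepted candidate with an accurate estimate is $7\epsilon/8$-optimal. The total failure probability is at most $\delta/3+\delta/3+2^{-r}\le\delta$.

Stage 2 draws at most $2+r\delta/3=O(1)$ candidates in expectation. Each costs $K+O(H^2\epsilon^{-2}\log(1/\delta))$ episodes, which gives the stated bound. The last claim uses $\Psi\le CH$. ∎

## 7 Lower Bounds

Domingues et al. [4] prove the following. Suppose $S\ge6$, $A\ge2$, $S=3+(A^d-1)/(A-1)$ for an integer $d$, and $H\ge3d$. Then for $\epsilon\le H/24$ and $\delta\le1/16$, every $(\epsilon,\delta)$-PAC learner has sample complexity $\Omega(SAH^3\epsilon^{-2}\log(1/\delta))$ on some MDP. Corollary 17 matches this bound up to an absolute constant when $\epsilon\le\max\{1,H/\Psi\}$.

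Their regret lower bound has the same condition relating $H$ and $S$. Since we also allow $S$ to grow with $H$ fixed, we record a standard variant of their construction that does not need it.

**Proposition 18.** If $S\ge3$, $A\ge2$, $H\ge6$ and $K\ge SAH$, then every learner has regret $\Omega(\sqrt{H^3SAK})$ on some MDP.

*Proof.* Take $m=S-2$ waiting states and two absorbing states, *good* and *bad*. The first step leads to a uniformly random waiting state. In steps $2,\dots,\lfloor H/2\rfloor$, one action stays put and every other action exits to good or bad. After these steps no state changes, and only the good state pays reward, at 1 per step.

Each waiting state is thus a Bernoulli bandit with $M=(\lfloor H/2\rfloor-1)(A-1)\ge2$ arms and payoffs scaled by $\lceil H/2\rceil$. Never exiting earns nothing and reveals nothing.

Let $T=\lfloor K/m\rfloor\ge M$. By [2, Theorem 5.1 and its proof], there is a prior on Bernoulli bandits with $M$ arms under which every learner has expected regret at least $\sqrt{MT}/20$ in $T$ rounds. Draw the $m$ bandits independently from this prior.

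Each waiting state is reached at least $T$ times with probability at least $1/2$. Apply the bandit bound to it, conditionally on the sequence of first transitions and on the other bandits. Summing over the waiting states, the regret is at least
$$\frac H2\cdot\frac m2\cdot\frac{\sqrt{MT}}{20}=\Omega\big(\sqrt{H^3SAK}\big).\qquad∎$$

## 8 Conclusion

We have shown that the minimax expected regret of episodic RL is $\Theta(\sqrt{H^3SAK})$ once $K\ge SAH\Psi^2$. We have also matched the lower bound for best-policy identification, up to an absolute constant, throughout $\epsilon\in(0,1]$. For a fixed horizon, accuracy and confidence, $O(SA)$ episodes therefore suffice, with no factor of $\log S$ or $\log A$. Whether the regret is $O(\sqrt{H^3SAK})$ throughout the window $SAH<K<SAH\Psi^2$ remains open.

## References

1. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
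2. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
3. M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
4. O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
5. E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
6. X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. 2023.
7. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.
8. U. Manber and M. Tompa. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. SIAM J. Comput., 1984.
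9. P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
10. P. Ménard, O. D. Domingues, X. Shang and M. Valko. UCB momentum Q-learning: Correcting the bias without forgetting. ICML, 2021.
11. B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.
12. A. Strehl, L. Li, E. Wiewiora, J. Langford and M. Littman. PAC model-free reinforcement learning. ICML, 2006.
13. G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
14. Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
15. Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
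16. M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
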